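# Distant Supervision under a Shared Norm Budget: Learning Max-Pooled and Deep Multitask Models at the Cost of One Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilingual event forecasters score each language separately, pool the scores by a maximum, and learn from one label shared by all languages. Zhao, Wang, and Guo (2018) bounded the excess risk of a global minimizer of such a model under a shared norm budget $\alpha$, but their algorithm is not guaranteed to find one. We determine how much computation such a guarantee requires. For inputs in the unit ball, one convex kernel method competes with the best model to within $\varepsilon$ in time $2^{O(\alpha/\varepsilon)}$ times the input dimension, for predictors bounded by $O(\alpha)$. This holds for any number of languages, unknown Lipschitz links, and arbitrary dependence and label noise. A statistical query lower bound of $2^{\Omega(\alpha/\varepsilon)}$ holds already for one language. The upper bound extends, with only logarithmic factors in the exponent, to Frobenius-bounded networks of any fixed depth and any width, including networks with max pooling. For separable data with margin $\gamma$, the optimal exponent is $(\alpha/\gamma)^{2/5}$, up to logarithmic factors.

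## Introduction

A social event may be announced in any of several languages, and its record does not say which one. Distant-supervised heterogeneous multitask learning (DHML) (Zhao, Wang, and Guo 2018) therefore trains the maximum of one predictor per language and ties the predictors together through a norm constraint. The resulting objective is nonconvex. Its generalization bound leaves open whether an algorithm can reach the promised risk, and how much harder this is with many languages than with one.

Existing theory meets three obstacles.

1) *Dependence and noise.* Efficient multi-instance learners assume independent instances (Blum and Kalai 1998), an oracle for one-sided learning (Sabato and Tishby 2012), or a correctly specified label model (Goel and Klivans 2019). Recovery guarantees for max-affine regression restrict the design (Ghosh et al. 2019). Algorithms for polyhedra assume that a polyhedron determines the labels (Klivans and Servedio 2008; Patel and Vempala 2026). Esfandiari and Hajiaghayi (2027) learn formulas of halfspaces with arbitrary labels, with an exponent that grows with the dimension.

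2) *Many tasks.* Kernel methods learn one neuron with arbitrary labels, in time $2^{O(1/\varepsilon)}$ for a ReLU (Shalev-Shwartz, Shamir, and Sridharan 2011; Goel et al. 2017). For a maximum of $k$ unit-norm linear functions, the bound of Goel et al. (2017, Theorem 4.16) becomes $2^{(k/\varepsilon)^{O(\log k)}}$.

3) *Composition.* Polynomial degrees multiply across layers (Zhang, Lee, and Jordan 2016). With $h$ hidden ReLU layers, the exponent grows like $\varepsilon^{-h}$ (Goel et al. 2017). Random projection followed by a lookup table, in the manner of Arriaga and Vempala (2006), avoids this growth but costs $2^{\tilde O(\alpha^2/\varepsilon^2)}$.

We address these obstacles by propagating a factorization of the differences $f(x)-f(x')$ through the model and converting it to a polynomial only at the end. The contributions are as follows:

- **Prove an approximation theorem with no dependence on the number of tasks.** Every model of budget $\alpha$ on the unit ball is uniformly $\varepsilon$-close to a function of norm $2^{O(\alpha/\varepsilon)}\sup|f|$ in one fixed kernel space.
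- **Extend it to deep models.** The exponent is $\tilde O(\alpha/\varepsilon)$ at every fixed depth.
- **Give an algorithm and a matching lower bound.** The algorithm works on arbitrary data sequences, and its exponent is optimal for statistical query (SQ) learners.
- **Determine the exponent for separable data.** It is $2/5$.

## Problem Formulation

Let $x\in\mathcal X\subset\mathbb R^n$ concatenate the feature vectors $x_1,\dots,x_L$ of $L$ languages. DHML predicts $\max_l F_l(U_l^\top\Theta_lx_l)$, subject to $\Theta_l\Theta_l^\top=I$ and $\|U\|_{2,1}\le\alpha$. Let $w_l$ be $\Theta_l^\top U_l$ padded with zeros. Since $\|w_l\|_2=\|U_l\|_2$ and $\|U\|_F\le\|U\|_{2,1}$, the predictor has the form

$$f(x)=\max_l F_l(\langle w_l,x\rangle),\qquad \sum\nolimits_l\|w_l\|_2^2\le\alpha^2. \tag{1}$$

The other constraints of DHML only shrink this class. We allow arbitrary unknown 1-Lipschitz links $F_l$. Logistic DHML corresponds to $F_l(t)=t$ with the logistic loss.

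Assume $\|x\|_2\le R$ on $\mathcal X$, where $R\ge1$, and define

$$\|w\|_*=\max\Big\{\|w\|_2,\ \sup_{x\in\mathcal X}|\langle w,x\rangle|\Big\}.$$

We have $\|w_l\|_*=\|w_l\|_2$ under both natural normalizations:

- Under *joint normalization*, $R=1$. The supports of the $w_l$ may then overlap.
- Under *language-wise normalization*, $\|x_l\|_2\le1$ for each $l$, the vector $w_l$ is supported on block $l$, and $R=\sqrt L$.

The loss $\ell(p,y)$ is convex and 1-Lipschitz in the prediction $p$. The goal is to predict almost as well as the best model in the class, with no assumption on the labels or on the dependence among languages.

Below, $C$ denotes absolute constants, $C_h$ denotes constants depending only on $h$, and $\log$ has base 2.

## Models

### Pooling formulas and deep networks

We treat two extensions of (1).

**Definition 1.** A *pooling formula* is a finite tree with leaves $F_l(\langle w_l,x\rangle)$ and internal nodes max or min. Its budget is $(\sum_l\|w_l\|_*^2)^{1/2}$, summed over the leaves.

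**Definition 2.** *Networks* and their budgets are defined recursively. The function $\langle w,x\rangle$ has any positive budget $a\ge\|w\|_*$. If $f_1,f_2,\dots$ are finitely many networks with budgets $a_1,a_2,\dots$, then:

- $b+\sum_lc_lf_l$, with nonzero $c_l$, has budget $\sum_l|c_l|a_l$;
- $F(f_1)$, with $F$ 1-Lipschitz, has budget $a_1$;
- $\max_lf_l$ and $\min_lf_l$ have budget $(\sum_la_l^2)^{1/2}$.

The *depth* is the largest number of operations of the last two kinds on a path.

By induction, a formula or network of budget $a$ takes its values in an interval of length $2a$.

### A single kernel for all models

Let $\mathcal H$ be the reproducing kernel Hilbert space of

$$K(x,x')=\Big(1-\frac{\langle x,x'\rangle}{4R^2}\Big)^{-1}.$$

Its feature map is $\Phi(x)=(x^{\otimes j}/(2R)^j)_{j\ge0}$, and $K(x,x)\le4/3$. This is a rescaling of the kernel of Shalev-Shwartz, Shamir, and Sridharan (2011).

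**Theorem 1.** *Let $0<\varepsilon\le\alpha$. Let $f$ have budget at most $\alpha$ and satisfy $|f|\le B$ on $\mathcal X$. There is $p\in\mathcal H$ with $\sup_{\mathcal X}|p-f|\le\varepsilon$ and $\|p\|_{\mathcal H}\le\rho$, where*

*(a) $\rho=B(2R)^{C\alpha/\varepsilon}$ if $f$ is a pooling formula of any size and depth;*

*(b) $\rho=B(2R)^{C_h(\alpha/\varepsilon)\log^{2h}(2\alpha/\varepsilon)}$ if $f$ is a network of depth $h$.*

Proof: See the Supplementary Materials below. □

### Relation to existing methods

1. **DHML.** Part (a) covers (1). Under joint normalization, $\rho$ depends on neither $L$ nor $n$. Under language-wise normalization, it is polynomial in $L$ for fixed $\alpha/\varepsilon$.

2. **Max-affine regression.** A maximum of $k$ affine functions with unit-norm slopes has budget $\sqrt k$. On the unit ball, the exponent $(k/\varepsilon)^{O(\log k)}$ of Goel et al. (2017) becomes $O(\sqrt k/\varepsilon)$.

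3. **Deep networks.** By Cauchy–Schwarz, a layer with weight matrix $W$ multiplies the Euclidean norm of the vector of budgets by at most $\|W\|_F$. Coordinatewise 1-Lipschitz activations and max pooling over disjoint groups preserve this norm. A feedforward network on the unit ball therefore has budget at most $\prod_j\|W_j\|_F$, whatever its width. Part (b) also covers DHML with a deep encoder for each language.

4. **Quantum query algorithms.** Our factorization norm is a variant of the adversary bound (Reichardt 2011; Lee et al. 2011), in the relative form of Belovs (2015). The square-root rule for Boolean formulas and the conversion of witnesses into a spectral test come from that literature; see also Ambainis (2010). Blanchet et al. (2025) obtain an analogous $\tilde O(1/\varepsilon)$ quantum cost for nested expectations. The additions here are a coefficient bound free of dimension and size (Lemma 3) and a width-independent calculus for real-valued pooling networks (Lemma 6).

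## Parameter Optimization

### Efficient Algorithm

Theorem 1 replaces the nonconvex problem by a convex one, to which we apply online gradient descent (Zinkevich 2003). Start from $p_1=0$. In round $t\le T$, receive an example $x^t$, predict $p_t(x^t)$, and observe $y^t$. Then update

$$p_{t+1}=p_t-\frac{\rho}{\sqrt T}\,g_tK(x^t,\cdot),\qquad g_t\in\partial\ell(p_t(x^t),y^t). \tag{2}$$

All $T$ rounds together take $O(nT^2)$ arithmetic operations.

**Theorem 2.** *Let $\mathcal F$ be either class in Theorem 1, with $B\ge\varepsilon$, and let $T=\lceil4\rho^2/\varepsilon^2\rceil$. For every data sequence,*

$$\frac1T\sum_t\ell(p_t(x^t),y^t)\le\inf_{f\in\mathcal F}\frac1T\sum_t\ell(f(x^t),y^t)+2\varepsilon.$$

*For i.i.d. data, $T^{-1}\sum_tp_t$ has expected excess risk at most $2\varepsilon$. Excess risk $3\varepsilon$ is also attainable with probability $2/3$ from $\mathrm{poly}(\rho/\varepsilon)$ statistical queries of tolerance $\Omega(\varepsilon/\rho)$.*

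A statistical query of tolerance $\tau$ returns, within $\tau$, the expectation of a chosen function of $(x,y)$ with values in $[-1,1]$.

Proof: Fix $f\in\mathcal F$, take $p$ from Theorem 1, and put $s=\rho/\sqrt T$. Then

$$\|p_{t+1}-p\|_{\mathcal H}^2\le\|p_t-p\|_{\mathcal H}^2-2sg_t\big(p_t(x^t)-p(x^t)\big)+\tfrac43s^2.$$

Summing and using convexity bounds the regret against $p$ by $\rho^2/(2s)+2sT/3\le\varepsilon T$. The losses of $p$ and $f$ differ by at most $\varepsilon$ in each round. The i.i.d. statement follows by taking expectations and applying Jensen's inequality.

For the SQ statement, add one coordinate to $\Phi(x)$ to obtain $\tilde\Phi(x)$ of norm 2. Let $G_1,\dots,G_M$ be independent standard Gaussian linear processes on the enlarged feature space. Put $\varphi_i(x)=\operatorname{sign}G_i(\tilde\Phi(x))$ and $c_i=\sqrt{2\pi}\,G_i((p,0))$. Then $\mathbb E[c_i\varphi_i(x)]=p(x)$ and $\mathbb Ec_i^2\le2\pi\rho^2$.

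Take $M=\lceil C\rho^2/\varepsilon^2\rceil$. By Markov's inequality, with probability at least $2/3$, the function $M^{-1}\sum_ic_i\varphi_i$ is within $\varepsilon$ of $p$ in $L^2$ and $\|c\|_2^2\le CM\rho^2$. Run projected subgradient descent on the risk over this ball of coefficients. It needs $O(\rho^2/\varepsilon^2)$ steps of $M$ queries each, and the query errors add $O(\tau\rho)$ to the risk. □

### Theoretical Properties

The exponent in Theorem 2 is optimal.

**Theorem 3.** *Let $\alpha/\varepsilon$ be sufficiently large, let $y\in\{\pm1\}$, and let $\ell(p,y)=|p-4\varepsilon y|$. Suppose a learner attains excess risk $\varepsilon$ with probability $2/3$ on every distribution, using $Q$ queries of tolerance $\tau$. Then $Q/\tau^2$ is at least*

*(a) $2^{\Omega(\alpha/\varepsilon)}$ for model (1) with $L=R=1$;*

*(b) $R^{\Omega(\alpha/\varepsilon)}$ for pooling formulas with identity links, under language-wise normalization with $L\ge(\alpha/\varepsilon)^2$;*

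*(c) $2^{\Omega(\alpha^2/\varepsilon^2)}$ under language-wise normalization with $L=\lfloor(\alpha/4\varepsilon)^2\rfloor$, if the maximum in (1) may be replaced by any function that is 1-Lipschitz in the supremum norm.*

Parts (a) and (b) match the upper bound under the two normalizations. Part (c) shows that the improvement over the quadratic exponent uses the structure of pooling.

Proof: We use the parity argument of Blum et al. (1994). Let $z$ be uniform on a Boolean cube and let $y=\chi_S(z)=\prod_{i\in S}z_i$. Suppose the class contains $4\varepsilon\chi_S$ for $M$ nonempty sets $S$. The optimal risk is then zero. A successful predictor, divided by $4\varepsilon$ and clipped to $[-1,1]$, has correlation at least $3/4$ with $\chi_S$. By Parseval's identity, one predictor succeeds for at most one $S$.

Write a query as $\varphi_0(z)+y\varphi_1(z)$, and answer $\mathbb E\varphi_0$ whenever that answer is valid. By Parseval's identity, it is invalid for at most $\tau^{-2}$ sets. Averaging over $S$ and the learner's randomness gives

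$$Q/\tau^2+1\ge 2M/3. \tag{3}$$

(a) Take $n=\lfloor\alpha/4\varepsilon\rfloor$, $x=z/\sqrt n$ and $w=4\varepsilon\sqrt n\,\mathbf 1_S$, so that $\|w\|_2\le\alpha$. Consecutive values of $\langle w,x\rangle$ differ by $8\varepsilon$ and have opposite parities. A 1-Lipschitz link therefore maps them to $4\varepsilon\chi_S$. Here $M=2^n-1$.

(b) Let $x_l=z_l$, and let $k$ be a power of two in $(\alpha/8\varepsilon,\alpha/4\varepsilon]$. For $a,b\in\{\pm1\}$ we have $ab=\max\{\min(a,b),\min(-a,-b)\}$. Recursion expresses $4\varepsilon\chi_S$, for $|S|=k$, with $k^2$ leaves of the form $\pm4\varepsilon x_l$. The budget is $4\varepsilon k\le\alpha$, and $M=\binom Lk\ge(L/k)^k\ge R^k$.

(c) Use the scores $4\varepsilon z_l$. Every map from $\{\pm4\varepsilon\}^L$ to $\{\pm4\varepsilon\}$ is 1-Lipschitz in the supremum norm, so $M=2^L-1$. □

Separable data admit a smaller exponent with the same kernel.

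**Theorem 4.** *Let $\kappa=\alpha/\gamma\ge2$ and $\sum_l\|w_l\|_*^2\le\alpha^2$. Suppose all examples satisfy $y\max_l(\langle w_l,x\rangle+b_l)\ge\gamma$, with $y\in\{\pm1\}$. Then the Perceptron with kernel $K$ makes at most $(2R)^{C\kappa^{2/5}\log^3(2\kappa)}$ mistakes.*

*For large $\kappa$, SQ learning to error $1/8$ requires $Q/\tau^2\ge2^{\Omega(\kappa^{2/5})}$. This holds for $R=1$ with overlapping supports, and under language-wise normalization with $L\le\kappa$.*

Proof: See the Supplementary Materials below. □

## Conclusions

Under joint normalization, learning DHML with unknown Lipschitz links has SQ complexity $2^{\Theta(\alpha/\varepsilon)}$ for every number of languages, when predictions are bounded by $O(\alpha)$. One kernel method attains this exponent, and attains it up to logarithmic factors for networks of fixed depth.

The results have two limitations. The method returns a kernel predictor and does not recover the topic matrices $\Theta_l$. Also, the lower bounds in Theorem 3(a,b) use a nonmonotone link or min nodes. For a single maximum with identity links and arbitrary labels, our upper bound equals the known bound for one ReLU, but we do not prove it optimal.

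## Supplementary Materials

### Preliminaries

It suffices to prove Theorem 1 for finite $\mathcal X$. Indeed, the bounds are uniform over finite subsets, closed balls of $\mathcal H$ are weakly compact, and each constraint $|p(x)-f(x)|\le\varepsilon$ is weakly closed.

For a polynomial $p$, let $[p]$ be the infimum of $\sum_j(2R)^j\|P_j\|_F$ over representations $p(x)=\sum_j\langle P_j,x^{\otimes j}\rangle$. Then

$$\|p\|_{\mathcal H}\le[p],\qquad[p+q]\le[p]+[q],\qquad[pq]\le[p][q].$$

Let $M$ be a matrix indexed by $P\times N$, where $P,N\subseteq\mathcal X$. The *cost* of a pair of vector-valued maps $u,v$ is $\max_x\|u(x)\|_2\cdot\max_{x'}\|v(x')\|_2$. The usual factorization norm $\gamma_2(M)$ is the infimum of the cost over representations $M(x,x')=\langle u(x),v(x')\rangle$. It is submultiplicative under the entrywise product $\circ$.

For $\delta\ge0$, let $\mu_\delta(M)$ be the infimum of the cost over finite representations

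$$M(x,x')=\sum\nolimits_ju_j(x)\,v_j(x')\,d_j(x,x').$$

Here each $d_j$ is either the constant $\delta$ or a function $\langle e_j,x-x'\rangle$ with $\|e_j\|_*\le1$. The following rules hold.

**(R1)** $\mu_\delta$ is absolutely homogeneous, subadditive, invariant under transposition, and nonincreasing under restriction. For subadditivity, rescale each representation so that its two maxima agree, then concatenate.

**(R2)** $\mu_\delta(G\circ M)\le\gamma_2(G)\mu_\delta(M)$. This follows by tensoring the representations.

**(R3)** If row $x$ of $M$ equals row $x$ of $M_{l(x)}$, then $\mu_\delta(M)^2\le\sum_l\mu_\delta(M_l)^2$. To see this, scale the representations so that $\|u^l(x)\|_2\le1$. Then take $u(x)=(\mathbf 1[l(x)=l]\,u^l(x))_l$ and $v(x')=(v^l(x'))_l$. The same rule holds for columns.

Let $\operatorname{sep}(P,N)$ be $\mu_0$ of the all-ones matrix on $P\times N$, or zero if either set is empty. Define

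$$\operatorname{sep}_{\theta,\eta}(f)=\operatorname{sep}(\{f\ge\theta+\eta\},\{f\le\theta\}).$$

### Separating the level sets of a formula

The first lemma is classical (Bhatia, Davis, and McIntosh 1983).

**Lemma 1.** *If $|s_x-t_{x'}|\ge\eta$ for all $x,x'$, then the matrix $1/(s_x-t_{x'})$ has $\gamma_2$ norm at most $2/\eta$.*

Proof: Rescale so that $\eta=1$. Let $k(t)=t$ for $|t|\le1$ and $k(t)=1/t$ otherwise. Then $k$ is odd and $\|k\|_2^2=\|k'\|_2^2=8/3$. Plancherel's theorem and Cauchy–Schwarz with weight $1+\xi^2$ give $k(t)=\int\sin(\xi t)g(\xi)\,d\xi$ with $\int|g|\le\sqrt{8/3}<2$. Each $\sin(\xi(s_x-t_{x'}))$ is an inner product of unit vectors in $\mathbb R^2$. □

**Lemma 2.** *A pooling formula $f$ of budget $a$ satisfies $\operatorname{sep}_{\theta,\eta}(f)\le2a/\eta$ for all $\theta$ and all $\eta>0$.*

Proof: At a leaf, $f(x)-f(x')\ge\eta$ implies $|\langle w,x-x'\rangle|\ge\eta$. Write $1=\langle w,x-x'\rangle^{-1}\langle w,x-x'\rangle$ and apply Lemma 1 and (R2).

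Now let $f=\max_lf_l$. The upper level set of $f$ is the union of those of the $f_l$, and its lower level set lies inside each of theirs. By (R3),

$$\operatorname{sep}_{\theta,\eta}(f)^2\le\sum\nolimits_l\operatorname{sep}_{\theta,\eta}(f_l)^2.$$

For a minimum, use the column version of (R3). Induction completes the proof. □

### From separation to polynomials

**Lemma 3.** *Let $W\ge1$ and $\operatorname{sep}(P,N)<W$. For every integer $r\ge1$ there is a polynomial $q:\mathcal X\to[0,1]$ with $q\le2^{-r}$ on $P$, $q\ge1-2^{-r}$ on $N$, and $[q]\le(2R)^{CrW}$.*

Proof: Assume both sets are nonempty, since otherwise a constant works.

*Step 1: a spectral test.* There is a representation

$$1=u(x)^\top(S_x-S_{x'})v(x')\qquad(x\in P,\ x'\in N), \tag{4}$$

where $S_x=\operatorname{diag}(\langle e_j,x\rangle)_{j\le J}$ and $\|u(x)\|^2,\|v(x')\|^2<W$. Append coordinates with $e_j=0$ and small entries. This makes each of the families $\{u(x)\}$ and $\{v(x')\}$ linearly independent while preserving (4) and the norm bounds.

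Put $c=3\sqrt W$, $\tilde v(x')=(c,v(x'))$ and $\tilde S_x=[\,0\mid S_x\,]$. Let $\mathbf e=(1,0,\dots,0)\in\mathbb R^{J+1}$. We seek a $J\times(J+1)$ matrix $D$ such that

$$(D+\tilde S_{x'})\tilde v(x')=0\quad(x'\in N),\qquad(D+\tilde S_x)^\top u(x)=\mathbf e/c\quad(x\in P). \tag{5}$$

For $u(x)^\top D\tilde v(x')$, the first condition prescribes $-u(x)^\top S_{x'}v(x')$ and the second prescribes $1-u(x)^\top S_xv(x')$. These values agree by (4). Extend both families to bases and define the bilinear form $D$ on pairs of basis vectors, using zero where (5) prescribes nothing. This gives (5).

Define

$$H_x=\begin{pmatrix}0&(D+\tilde S_x)^\top\\D+\tilde S_x&0\end{pmatrix},\qquad\psi=\begin{pmatrix}\mathbf e\\0\end{pmatrix},\qquad\phi(\lambda)=\Big(\frac{\sin\omega\lambda}{\omega\lambda}\Big)^2,$$

where $\omega=10W$ and $\phi(0)=1$. Let $g(x)=\psi^\top\phi(H_x)\psi$. Since $H_x$ is symmetric, $0\le g\le1$ on all of $\mathcal X$.

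For $x'\in N$, the vector $(\tilde v(x'),0)$ lies in the kernel of $H_{x'}$. Hence $g(x')\ge c^2/(c^2+W)=0.9$.

For $x\in P$, we have $\psi=cH_x(0,u(x))$. Since $\lambda^2\phi(\lambda)\le\omega^{-2}$, it follows that $g(x)\le c^2W/\omega^2=0.09$.

*Step 2: the coefficients of the test.* Write $H_x=H_0+V_x$, with $V_x=\sum_{i\le n}x[i]V_i$, where $x[i]$ is the $i$th coordinate. The two parts of the condition $\|e_j\|_*\le1$ give

$$\|V_x\|_{\rm op}\le1\quad(x\in\mathcal X),\qquad\sum\nolimits_iV_i^2\preceq I. \tag{6}$$

For the second inequality, the sum is diagonal with entries $0$ and $\|e_j\|_2^2$.

The function $\phi$ is the characteristic function of the sum $t$ of two independent uniform variables on $[-\omega,\omega]$. The Dyson expansion of $e^{\mathrm it(H_0+V_x)}$ therefore gives

$$g(x)=\sum_{j\ge0}\mathbb E\Big[\frac{(\mathrm it)^j}{j!}\,\psi^\top Z_0V_xZ_1\cdots V_xZ_j\psi\Big].$$

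Here $Z_k=e^{\mathrm its_kH_0}$ and $(s_0,\dots,s_j)$ is uniform on the simplex. The $Z_k$ are unitary and do not depend on $x$, so no bound on $D$ is needed.

By (6), each product $\psi^\top Z_0V_x\cdots V_xZ_j\psi$ has modulus at most 1 on $\mathcal X$. Also $\sum_i\|V_i\xi\|^2\le\|\xi\|^2$ for every vector $\xi$. Applying this inequality $j$ times gives

$$\sum_{i_1,\dots,i_j}\big|\psi^\top Z_0V_{i_1}Z_1\cdots V_{i_j}Z_j\psi\big|^2\le1.$$

Thus the degree-$j$ term of $g$ has both its supremum on $\mathcal X$ and the Frobenius norm of its coefficient tensor bounded by $(2\omega)^j/j!$.

Let $\bar g$ be the real part of the truncation at degree $m=\lceil12\omega\rceil$. Then $|g-\bar g|\le\sum_{j>m}2^{-j}<0.01$ and $[\bar g]\le(2R)^me^{2\omega}$. The polynomial $q_0=(\bar g+0.01)/1.02$ takes values in $[0,1]$. It is at most $1/8$ on $P$ and at least $7/8$ on $N$.

*Step 3: amplification.* Let $q=\sum_{i>r}\binom{2r}iq_0^i(1-q_0)^{2r-i}$. By the Chernoff bound, its error on $P\cup N$ is at most $(7/16)^r$. Finally, $[q]\le(1+2[q_0])^{2r}\le(2R)^{CrW}$. □

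**Lemma 4.** *Let $\varepsilon\le A$ and $|f|\le B$, and let the range of $f$ have diameter at most $2A$. Suppose $\operatorname{sep}_{\theta,\eta}(f)\le2A/\eta$ for all $\theta$ and all $\eta\ge\varepsilon/6$. Then some polynomial $p$ satisfies $|p-f|\le\varepsilon$ on $\mathcal X$ and $[p]\le B(2R)^{CA/\varepsilon}$.*

Proof: If the range has diameter at most $\varepsilon$, use a constant. Otherwise, run a randomized search starting from $[\min f,\max f]$.

Given the interval $[b,b+3\eta]$, take $q$ from Lemma 3 with $P=\{f\ge b+2\eta\}$, $N=\{f\le b+\eta\}$ and $W=3A/\eta\ge1$. Keep the lower two thirds of the interval with probability $q(x)$, and otherwise keep the upper two thirds. If the interval contains $f(x)$, this step loses it with probability at most $2^{-r}$.

Stop when the length first falls to some $\lambda\le\varepsilon/2$, and output the midpoint. Then $\lambda>\varepsilon/3$. Number the steps backwards as $i=J,\dots,1$. Step $i$ starts with length $\lambda(3/2)^i$, so $\eta_i>\varepsilon/6$ and $W_i\le27(A/\varepsilon)(2/3)^i$. Use $r=2i$ at step $i$.

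If $f(x)$ is first lost at step $i$, the final error is at most $\lambda(3/2)^i$. The expected output $p(x)$ therefore satisfies

$$|p(x)-f(x)|\le\lambda+\lambda\sum_{i\ge1}(3/8)^i\le\varepsilon.$$

The function $p$ is a sum of $2^J$ terms. Each is a midpoint, of modulus at most $B$, times one factor $q$ or $1-q$ per step. Hence

$$[p]\le B\,4^J(2R)^{C\sum_iiW_i}.$$

Since $J\le\sum_iiW_i\le162A/\varepsilon$, the claim follows. □

**Proof of Theorem 1(a).** Apply Lemmas 2 and 4 with $A=\alpha$. □

### Deep networks

Level sets do not compose well under sums, so we now propagate the entire difference matrix $\Delta f(x,x')=f(x)-f(x')$. Logarithmic losses for scalar Lipschitz maps are familiar from operator theory (Aleksandrov and Peller 2016).

**Lemma 5.** *Let $m(t,x')$ be defined for $t$ in an interval of length $\lambda$, and let $k\ge2$. Suppose each $m(\cdot,x')$ has supremum norm at most $V$, total variation at most $V$, and Lipschitz constant at most $Vk/\lambda$. Then, for any points $t_x$ in the interval, the matrix $m(t_x,x')$ has $\gamma_2$ norm at most $CV\log k$.*

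Proof: Rescale the interval to $[0,1]$. Let $t^{(j)}$ be the left endpoint of the dyadic cell of length $2^{-j}$ containing $t$, with 1 assigned to the last cell. Then

$$m(t,x')=m(0,x')+\sum_{j\ge1}\big(m(t^{(j)},x')-m(t^{(j-1)},x')\big).$$

The $j$th summand is the inner product of the indicator vector of the cell of $t$ with a vector of increments depending on $x'$. The nonzero increments are taken over disjoint intervals of length $2^{-j}$. Their $\ell_1$ norm is at most $V$, and their $\ell_\infty$ norm is at most $V\min(1,k2^{-j})$. Their Euclidean norm is thus at most $V\min(1,\sqrt{k2^{-j}})$. Sum over $j$. □

**Lemma 6.** *Let $0<\delta\le1/2$ and $\Lambda=C\log^2(2/\delta)$, with $C$ sufficiently large. A network $f$ of depth at most $h$ and budget $a$ satisfies $\mu_\delta(\Delta f)\le\Lambda^ha$.*

Proof: We use induction on the construction of $f$. Linear functions satisfy the bound by definition, and affine combinations follow from (R1).

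For each input $f_l$ of a nonlinear operation, put $M_l=\Delta f_l+\delta a_l$. By induction, $\mu_\delta(M_l)\le2\Lambda^{h-1}a_l$.

*Pooling.* Let $f=\max_lf_l$, and let $l(x)$ attain the maximum at $x$. Define

$$m_l(t,x')=\frac{t-f(x')}{t-f_l(x')+\delta a_l}\quad\text{for }t>f(x'),$$

and $m_l(t,x')=0$ otherwise. Since $f(x')\ge f_l(x')$, this function is nondecreasing in $t$, lies in $[0,1]$, and has Lipschitz constant at most $1/(\delta a_l)$. The values of $f_l$ lie in an interval of length $2a_l$. Lemma 5, with $V=1$ and $k=2/\delta$, bounds the $\gamma_2$ norm of $m_l(f_l(x),x')$ by $C\log(2/\delta)$.

For $l=l(x)$ we have the exact identity

$$(f(x)-f(x'))_+=m_l(f_l(x),x')\,M_l(x,x').$$

Rules (R2) and (R3) give

$$\mu_\delta\big((\Delta f)_+\big)\le C\log(2/\delta)\,\Lambda^{h-1}\Big(\sum\nolimits_la_l^2\Big)^{1/2}.$$

Since $\Delta f=(\Delta f)_+-(\Delta f)_+^\top$, the claim follows. Minima follow by negation.

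*Links.* Let $f=F(f_1)$ and write $s=f_1(x')$. Define

$$m(t,x')=\frac{F(t)-F(s)}{t-s+\delta a_1}\quad\text{for }t>s,$$

and $m(t,x')=0$ otherwise. This function is continuous in $t$ and bounded by 1 in modulus. For almost every $t>s$, it satisfies $|\partial_tm|\le2/(t-s+\delta a_1)$. Lemma 5 therefore applies with $V=2\ln(1+2/\delta)$ and $k=2/\delta$.

The matrix $G(x,x')=m(f_1(x),x')M_1(x,x')$ equals $\Delta f$ where $f_1(x)>f_1(x')$ and vanishes elsewhere. Hence $\Delta f=G-G^\top$. By (R2), $\mu_\delta(G)\le C\log^2(2/\delta)\Lambda^{h-1}a_1$, as required. □

**Proof of Theorem 1(b).** Take $\delta=c_h(\varepsilon/\alpha)^2$ and $A=3\Lambda^h\alpha$. For fixed $h$, the quantity $\sqrt\delta\,\Lambda^h$ is bounded on $(0,1/2]$. We can therefore choose $c_h>0$ small enough that $6\delta A/\varepsilon\le1/2$. Then $A\le C_h\alpha\log^{2h}(2\alpha/\varepsilon)$.

Fix $\theta$ and $\eta\ge\varepsilon/6$, and restrict all matrices to $\{f\ge\theta+\eta\}\times\{f\le\theta\}$. Lemmas 1 and 6, together with (R2), show that

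$$\mu_\delta(\mathbf 1)=\mu_\delta\big((1/\Delta f)\circ\Delta f\big)\le2\Lambda^h\alpha/\eta<A/\eta.$$

Take a representation of $\mathbf 1$ with cost below $A/\eta$, and let $E$ be the sum of its terms with $d_j=\delta$. Then

$$\gamma_2(E)\le\delta A/\eta\le1/2,\qquad\mu_0(\mathbf 1-E)\le A/\eta.$$

The entrywise inverse of $\mathbf 1-E$ is $\sum_{j\ge0}E^{\circ j}$, whose $\gamma_2$ norm is at most 2. By (R2), $\operatorname{sep}_{\theta,\eta}(f)\le2A/\eta$. Lemma 4 completes the proof. □

### Proof of Theorem 4

*Upper bound.* We combine the two polynomial constructions used by Klivans and Servedio (2008), letting the budget decide which one each language receives.

Assume both labels occur. Put $z_l=\langle w_l,x\rangle+b_l$ and $a_l=\|w_l\|_*$, and discard every language whose score never reaches $\gamma$. Each remaining score also takes a value at most $-\gamma$. Hence $a_l\ge\gamma$, $|z_l|\le2a_l$ and $L\le\kappa^2$.

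Set $t_l=z_l/(2a_l)$ and $g_l=\gamma/(2a_l)$, so that $[t_l]\le3R$. We construct nonnegative functions $r_l$ that are at most $1/(4L)$ on $[-1,-g_l]$ and at least 1 on $[g_l,1]$.

If $a_l\le\alpha\kappa^{-1/5}$, take $r_l(t)=T_k(1+t)^2/(4L)$, where $T_k$ is the Chebyshev polynomial. Since $T_k(1+g)\ge\frac12(1+\sqrt{2g})^k$, degree $k=O(\kappa^{2/5}\log2\kappa)$ suffices. The absolute coefficients of $T_k$ sum to at most $3^k$, so $[r_l(t_l)]\le(2R)^{Ck}$.

At most $\kappa^{2/5}$ languages remain; call them heavy. Following Newman (1964), put $J=\lceil\log2\kappa\rceil$ and

$$\nu(t)=\prod_{j=0}^J(t+2^{-j})^{2J},\qquad d(t)=\nu(t)+\nu(-t),\qquad r_l(t)=\frac{2\nu(t)}{d(t)}.$$

For $t\in[g_l,1]$, every ratio $|t-2^{-j}|/(t+2^{-j})$ is at most 1, and one of them is at most $1/3$. Thus $\nu(-t)\le9^{-J}\nu(t)\le\nu(t)/(16L)$, which gives the required bounds on $r_l$. Moreover, $d(t)\ge\nu(0)=2^{-J^2(J+1)}$ and $[\nu(\pm t_l)]\le(2R)^{CJ^2}$.

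It follows that

$$p=4\Big(\sum_lr_l(t_l)-\frac12\Big)\prod_{l\text{ heavy}}\frac{d(t_l)}{\nu(0)}$$

is a polynomial with $yp(x)\ge1$ and $[p]\le(2R)^{C\kappa^{2/5}J^3}$. The Perceptron makes at most $\frac43[p]^2$ mistakes.

*Lower bound.* We use the quadratic encoding of parity from Patel and Vempala (2026, Appendix A), who follow Tiegel (2024). For $u\in\{0,1\}^m$, let

$$x=\frac1{\sqrt2}\Big(\frac{u\otimes u}{m},\frac u{\sqrt m}\Big).$$

Then $\|x\|_2\le1$. For each odd $l$ with $1\le l\le m$, define the score $z_l=\gamma-2\gamma(\sum_{i\in S}u_i-l)^2$. It is affine in $x$, with slope norm at most $7\gamma m^2$.

The maximum score equals $\gamma$ when $\sum_{i\in S}u_i$ is odd, and is at most $-\gamma$ otherwise. The budget is at most $7\gamma m^{5/2}$, so we may take $m=\lfloor(\kappa/7)^{2/5}\rfloor$. Error at most $1/8$ means correlation at least $3/4$, and (3) applies with $M=2^m-1$. For language-wise normalization, give each language its own copy of $x$. □

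## References

Aleksandrov, A., and Peller, V. 2016. Operator Lipschitz functions. *Russian Mathematical Surveys* 71.

Ambainis, A. 2010. Quantum search with variable times. *Theory of Computing Systems* 47.

Arriaga, R., and Vempala, S. 2006. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning* 63.

Belovs, A. 2015. Variations on quantum adversary. arXiv:1504.06943.

Bhatia, R.; Davis, C.; and McIntosh, A. 1983. Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra and its Applications* 52/53.

Blanchet, J.; Hamoudi, Y.; Szegedy, M.; and Wang, G. 2025. Quantum speedup of non-linear Monte Carlo problems. arXiv preprint.

Blum, A.; Furst, M.; Jackson, J.; Kearns, M.; Mansour, Y.; and Rudich, S. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Blum, A., and Kalai, A. 1998. A note on learning from multiple-instance examples. *Machine Learning* 30.

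Esfandiari, H., and Hajiaghayi, M. 2027. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

Ghosh, A.; Pananjady, A.; Guntuboyina, A.; and Ramchandran, K. 2019. Max-affine regression: Provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255.

Goel, S.; Kanade, V.; Klivans, A.; and Thaler, J. 2017. Reliably learning the ReLU in polynomial time. In *COLT*. arXiv:1611.10258.

Goel, S., and Klivans, A. 2019. Learning neural networks with two nonlinear layers in polynomial time. In *COLT*.

Klivans, A., and Servedio, R. 2008. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences* 74.

Lee, T.; Mittal, R.; Reichardt, B.; Špalek, R.; and Szegedy, M. 2011. Quantum query complexity of state conversion. In *FOCS*.

Newman, D. 1964. Rational approximation to $|x|$. *Michigan Mathematical Journal* 11.

Patel, S., and Vempala, S. 2026. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

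Reichardt, B. 2011. Reflections for quantum query algorithms. In *SODA*.

Sabato, S., and Tishby, N. 2012. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research* 13.

Shalev-Shwartz, S.; Shamir, O.; and Sridharan, K. 2011. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing* 40.

Tiegel, S. 2024. Improved hardness results for learning intersections of halfspaces. In *COLT*.

Zhang, Y.; Lee, J.; and Jordan, M. 2016. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In *ICML*.

Zhao, L.; Wang, J.; and Guo, X. 2018. Distant-supervision of heterogeneous multitask learning for social event forecasting with multilingual indicators. In *AAAI*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
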